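# Dobrushin's Formula Beyond the Hockey-Stick Divergence: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The contraction coefficient of a Markov kernel under the hockey-stick divergence is the largest divergence between two of its rows. We determine all $f$-divergences with this property. The hockey-stick divergences, which were the only known examples, are not the only ones. Up to the order of the arguments, the solutions are $\int\varphi((1-\mathrm d\nu/\mathrm d\mu)_+)\,\mathrm d\mu$ with $\varphi$ convex and submultiplicative. They include Marton's divergences, whose row diameters determine, up to constant factors, the contraction coefficient of every $f$-divergence that behaves like a power near $1$. For quantum channels the answer changes: only the hockey-stick divergences have an extension that obeys the corresponding formula.**

## I. Introduction

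Asoodeh, Chen, Calmon and Özgür [1] bound the privacy loss of federated learning by a product of contraction coefficients, one for each hidden round. The factors are computable because, for the hockey-stick divergence $\mathsf E_\varepsilon$, the supremum defining the coefficient can be restricted to pairs of point masses. This two-point formula is due to Dobrushin [2] for total variation and to Asoodeh, Diaz and Calmon [3] for $\mathsf E_\varepsilon$. We ask which other $f$-divergences satisfy it.

Two results come closest to this question. Ordentlich and Polyanskiy [4] proved that, for every $f$, it suffices to consider input distributions supported on a common two-point set. This leaves an optimization over their weights. Vandenbroucque, Esposito and Gastpar [5] recently gave a two-point formula for the Rényi divergence of order infinity. They note that, among $f$-divergences, such a formula is known only for the hockey-stick family.

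In this paper, we answer the question in three forms.

- **Exact formula.** Theorem 1 lists all solutions. They are indexed by convex functions with $\varphi(uv)\le\varphi(u)\varphi(v)$. The list does not grow if we ask only that the coefficient be *some function* of the largest divergence between rows.
- **Formula up to constants.** Under a doubling condition, Theorem 2 computes the contraction coefficient within a constant factor from the behavior of $f$ near $1$. It also decides when Dobrushin's formula holds up to a constant.
- **Quantum formula.** Ruskai [6] and Hirche, Rouzé and Stilck França [7] extended the formulas for total variation and $\mathsf E_\varepsilon$ to quantum channels. Theorem 3 shows that this is impossible for every other $f$-divergence, however it is extended to quantum states.

The divergences in Theorem 1 are not new objects. They are weak transport costs for the Hamming metric, which Marton [8] introduced in the quadratic case to study concentration of measure; see [9] for general costs. Our contribution is their role in the classification.

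**Notation.** Spaces are standard Borel, and input spaces have at least two points. A kernel $\mathsf K$ has rows $\mathsf K(y)$ and maps $\mu$ to $\mu\mathsf K$. We write $\delta_y$ for a point mass, $(a)_+=\max\{a,0\}$, and $\mathrm d\nu/\mathrm d\mu$ for the density of the absolutely continuous part of $\nu$. The symbol $\asymp$ denotes equality up to positive constant factors.

## II. Preliminaries

### A. Contraction Coefficients

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Set $F(a,b)=bf(a/b)$, extended by $F(0,b)=bf(0+)$, $F(a,0)=a\lim_{t\to\infty}f(t)/t$ and $F(0,0)=0$. If $\mu,\nu$ have densities $p,q$, then $D_f(\mu\|\nu)=\int F(p,q)$. This divergence is jointly convex and satisfies the data processing inequality.

Subtracting a supporting line at $1$ does not change $D_f$, so we assume $f\ge0$. The function $F$ is convex and homogeneous, and it vanishes on the diagonal. Hence

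$$F(a+c,b+c)\le F(a,b),\qquad a,b,c\ge0. \tag{1}$$

The *contraction coefficient* and the *row diameter* of $\mathsf K$ are

$$\eta_f(\mathsf K)=\sup_{0<D_f(\mu\|\nu)<\infty}\frac{D_f(\mu\mathsf K\|\nu\mathsf K)}{D_f(\mu\|\nu)},\qquad \Delta_f(\mathsf K)=\sup_{y,y'}D_f(\mathsf K(y)\|\mathsf K(y')).$$

We call $D_f$ a *Dobrushin divergence* if $\eta_f(\mathsf K)=\Delta_f(\mathsf K)$ for every $\mathsf K$.

We need the binary reduction of [4] in a form that treats all $f$ simultaneously and allows general spaces.

**Lemma 1** (cf. [4])**.** *For any $\mu\ne\nu$ there are a finite measure $\pi$ and pairs of distributions $(\mu_s,\nu_s)$, each pair supported on two points, such that for all $f$ and $\mathsf K$,*

$$D_f(\mu\|\nu)=\int D_f(\mu_s\|\nu_s)\,\pi(\mathrm ds),\qquad D_f(\mu\mathsf K\|\nu\mathsf K)\le\int D_f(\mu_s\mathsf K\|\nu_s\mathsf K)\,\pi(\mathrm ds).$$

Proofs not given in the text are in the Appendix.

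### B. One-Sided Divergences

A *profile* is a continuous convex function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$. Both $\varphi(u)$ and $\varphi(u)/u$ are then nondecreasing. Define

$$\mathsf M_\varphi(\mu\|\nu)=\int\varphi\Big(\Big(1-\frac{\mathrm d\nu}{\mathrm d\mu}\Big)_+\Big)\mathrm d\mu .$$

This is the $f$-divergence with $f(t)=t\varphi((1-1/t)_+)$. We denote its contraction coefficient by $\eta_{\mathsf M_\varphi}$. Two families will recur.

- The profile $\varphi_\varepsilon(u)=(1-e^\varepsilon(1-u))_+$, with $\varepsilon\ge0$, gives $\mathsf E_\varepsilon(\mu\|\nu)=\int(\mathrm d\mu-e^\varepsilon\mathrm d\nu)_+$.
- The profile $u^k$, with real $k\ge1$, gives the *Marton divergence* $\mathsf M_k$. In particular, $\mathsf M_1=\mathsf E_0=\mathsf{TV}$.

A profile is *submultiplicative* if $\varphi(1)=1$ and $\varphi(uv)\le\varphi(u)\varphi(v)$ for all $u,v\in[0,1]$.

## III. Dobrushin Divergences

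### A. Warm-Up: The One-Sided Case

For two inputs $y,y'$, let $V_{yy'}$ be the random variable $(1-\mathrm d\mathsf K(y')/\mathrm d\mathsf K(y))_+$ under the law $\mathsf K(y)$. Thus $\mathsf M_\varphi(\mathsf K(y)\|\mathsf K(y'))=\mathbb E\varphi(V_{yy'})$.

Take $y\ne y'$, $\mu=\delta_y$ and $\nu=(1-u)\delta_y+u\delta_{y'}$. Direct substitution gives

$$\mathsf M_\varphi(\mu\|\nu)=\varphi(u),\qquad \mathsf M_\varphi(\mu\mathsf K\|\nu\mathsf K)=\mathbb E\varphi(uV_{yy'}). \tag{2}$$

The kernel therefore acts by multiplying the argument of the profile. The next lemma shows that these inputs are the worst case.

**Lemma 2.** *Let $\varphi,\psi$ be profiles. Then $\mathsf M_\varphi(\mu\mathsf K\|\nu\mathsf K)\le\mathsf M_\psi(\mu\|\nu)$ for all $\mu,\nu$ if and only if $\mathbb E\varphi(uV_{yy'})\le\psi(u)$ for all $y,y'$ and $u\in[0,1]$. In particular, for $\varphi\not\equiv0$,*

$$\eta_{\mathsf M_\varphi}(\mathsf K)=\sup_{y,y'}\ \sup_{u:\,\varphi(u)>0}\frac{\mathbb E\varphi(uV_{yy'})}{\varphi(u)}. \tag{3}$$

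If $\varphi$ is submultiplicative, the inner supremum in (3) is attained at $u=1$. Hence $\mathsf M_\varphi$ is a Dobrushin divergence.

### B. Arbitrary $f$-Divergences

Our main result says that there are no other examples.

**Theorem 1.** *The following are equivalent.*

*(a) There is a function $\Phi$ such that $\eta_f(\mathsf K)=\Phi(\Delta_f(\mathsf K))$ for every kernel with two inputs and at most three outputs.*

*(b) A positive multiple of $D_f$ is a Dobrushin divergence.*

*(c) There are $c>0$ and a submultiplicative profile $\varphi$ such that either $cD_f(\mu\|\nu)=\mathsf M_\varphi(\mu\|\nu)$ for all $\mu,\nu$, or $cD_f(\mu\|\nu)=\mathsf M_\varphi(\nu\|\mu)$ for all $\mu,\nu$.*

The formula of [3] is the case $\varphi=\varphi_\varepsilon$. Indeed, whenever $\varphi_\varepsilon(uv)>0$,

$$\varphi_\varepsilon(u)\varphi_\varepsilon(v)-\varphi_\varepsilon(uv)=e^\varepsilon(e^\varepsilon-1)(1-u)(1-v)\ge0. \tag{4}$$

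Submultiplicative profiles include $u^k$ and $e^{2-2/u}$, and they are closed under products, maxima and compositions. This produces many new examples.

**Corollary 1.** *For all $\varepsilon\ge0$ and $k\ge1$,*

$$\int\Big(1-e^\varepsilon\frac{\mathrm d\nu}{\mathrm d\mu}\Big)_+^k\mathrm d\mu$$

*is a Dobrushin divergence. In particular, so is $\mathsf M_k$. The only symmetric Dobrushin divergence is $\mathsf{TV}$.*

The first claim uses the profile $\varphi_\varepsilon^k$. For the last, the pair in (2) satisfies $\mathsf M_\varphi(\nu\|\mu)=u$, so symmetry forces $\varphi(u)=u$.

**Remark 1.** On finite alphabets, $\eta_{\mathsf M_k}(\mathsf K)^{1/k}=\max_{y,y'}\|V_{yy'}\|_{L^k}$. At $k=1$ this is Dobrushin's coefficient. As $k\to\infty$ it increases to $\max_{y,y'}\|V_{yy'}\|_{L^\infty}$, which is the order-infinity Rényi coefficient of [5, Theorem 7]. These two known formulas are thus the endpoints of one family.

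### C. Federated Learning

In the algorithm of [1], $n$ users are split uniformly at random into ordered batches $\mathsf B_1,\dots,\mathsf B_T$ of size $m$. From a data-independent start in the ball of radius $\rho$, it computes

$$W_t=\mathsf{proj}_\rho\Big(W_{t-1}-\frac{\lambda_t}{m}\sum_{j\in\mathsf B_t}\big(\nabla\ell(W_{t-1},x_j)+\sigma_tZ_t^j\big)\Big)$$

with independent standard Gaussian vectors $Z_t^j$, and it releases $W_T$. The losses are convex, $L$-Lipschitz and $\beta$-smooth, and $\lambda_t\le2/\beta$.

Let $\mathcal V(r)$ be the law of $(1-e^{rZ-r^2/2})_+$ for $Z\sim\mathcal N(0,1)$.

**Corollary 2.** *Let $U_t\sim\mathcal V\big(\frac{2L}{\sqrt m\sigma_t}\big)$ and $V_t\sim\mathcal V\big(\frac{2\rho\sqrt m}{\lambda_t\sigma_t}\big)$, $1\le t\le T$, be independent. For every profile $\varphi$, the laws $\mu_T,\mu_T'$ of $W_T$ on datasets differing in one entry satisfy*

$$\mathsf M_\varphi(\mu_T\|\mu_T')\le\frac1T\sum_{t=1}^T\mathbb E\varphi(U_tV_{t+1}\cdots V_T). \tag{5}$$

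With $\varphi=\varphi_\varepsilon$, the right side is a valid $\delta$ for $(\varepsilon,\delta)$-differential privacy. Splitting each expectation by submultiplicativity gives exactly [1, Theorem 2]. By (4), the bound (5) is strictly smaller when $\varepsilon>0$ and $T\ge2$.

We include (5) to show where submultiplicativity enters that argument, and we do not claim it is optimal. Methods that use the geometry of gradient steps, such as [10], can be much stronger.

## IV. Approximate and Quantum Formulas

### A. Dobrushin's Formula up to a Constant

Theorem 1 excludes every $f$ with $f''(1)>0$, since the solutions are affine on one side of $1$. One-sided divergences nevertheless control such $f$. Define the profile

$$\omega(u)=f(1+u/2)+f(1-u/2),\qquad u\in[0,1].$$

**Theorem 2.** *Suppose that $\omega(1)>0$ and $\omega(u)\le C\omega(u/2)$ for all $u\in[0,1]$.*

*(i) For every kernel $\mathsf K$,*

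$$C^{-1}\eta_{\mathsf M_\omega}(\mathsf K)\le\eta_f(\mathsf K)\le2C^2\eta_{\mathsf M_\omega}(\mathsf K).$$

*(ii) There is $A<\infty$ with $\eta_f(\mathsf K)\le A\Delta_f(\mathsf K)$ for all $\mathsf K$ if and only if there is $A'<\infty$ with $\omega(uv)\le A'\omega(u)\omega(v)$ on $[0,1]^2$.*

No growth condition on $f$ at $0$ or $\infty$ is needed. When $D_f$ is bounded, the reverse inequality $\eta_f\ge\Delta_f/D_f(\delta_0\|\delta_1)$ is automatic.

The condition in (ii) is the $\Delta'$ condition at zero from the theory of Orlicz spaces. It detects logarithmic factors: if $\omega(u)\asymp u^2\log^\theta(e/u)$, it holds exactly when $\theta\ge0$.

Combining (i) with (3) gives the following.

**Corollary 3.** *If $f(1+u)+f(1-u)\asymp u^k$ as $u\downarrow0$, then*

$$\eta_f(\mathsf K)\asymp\sup_{y,y'}\mathsf M_k(\mathsf K(y)\|\mathsf K(y')),$$

*with constants depending only on $f$. In particular, if $0<f''(1)<\infty$, there is $C_f$ such that $\eta_f(\mathsf K)\le C_f\,\eta_{\chi^2}(\mathsf K)$ for every $\mathsf K$.*

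For smooth $f$ with $f''(1)>0$, the inequality $\eta_{\chi^2}\le\eta_f$ is classical, and equality holds for operator convex $f$ [11]. For that subclass, comparability with a row diameter (in squared Hellinger distance) is known [4], [12]. The linear upper bounds of [13] concern a fixed input distribution, and their constants depend on it. Corollary 3 needs neither operator convexity nor a fixed input.

### B. Quantum Channels

A *quantum extension* of $D_f$ is a function $\mathbb D$ of pairs of finite-dimensional density matrices that does not increase under quantum channels and equals $D_f$ on commuting pairs. Its contraction coefficient $\eta_{\mathbb D}$ is defined as before. The analogue of Dobrushin's formula is

$$\eta_{\mathbb D}(\mathcal N)=\sup_{\psi\perp\psi'}\mathbb D(\mathcal N(\psi)\|\mathcal N(\psi'))\quad\text{for every channel }\mathcal N, \tag{6}$$

where $\psi,\psi'$ range over orthogonal pure states. By [7, Theorem II.2], (6) holds for $\mathbb D(\rho\|\sigma)=\operatorname{Tr}(\rho-e^\varepsilon\sigma)_+$ with $\varepsilon\ge0$.

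**Theorem 3.** *Suppose that $D_f(\mu\|\nu)$ is not a positive multiple of $\mathsf E_\varepsilon(\mu\|\nu)$ or of $\mathsf E_\varepsilon(\nu\|\mu)$ for any $\varepsilon\ge0$. Then there is a six-outcome measurement $\mathcal N$ of a qubit such that*

$$\max_{\rho,\sigma}D_f(\mathcal N(\rho)\|\mathcal N(\sigma))>\max_{\psi\perp\psi'}D_f(\mathcal N(\psi)\|\mathcal N(\psi')). \tag{7}$$

*Consequently, an $f$-divergence has a quantum extension satisfying (6) if and only if it is $\mathsf E_\varepsilon$ for some $\varepsilon\ge0$, up to the order of the arguments.*

An advantage for nonorthogonal inputs was found earlier, for channel capacity, by Fuchs [14]. Theorem 3 shows that, for output distinguishability, it occurs for every $f$-divergence outside the hockey-stick family.

## V. Conclusion

An $f$-divergence obeys Dobrushin's formula exactly when it is one-sided and its profile is submultiplicative. This class is much larger than the hockey-stick family, and its members $\mathsf M_k$ determine the order of the contraction coefficient for all $f$ with power behavior at $1$. It is the quantum formula that singles out the hockey-stick divergences.

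Theorems 1 and 3 assume no regularity of $f$. Theorem 2 assumes doubling, and we leave open an explicit criterion for general $f$ without that assumption.

## Appendix

***Proof of Lemma 1.*** Let $p,q$ be densities of $\mu,\nu$, and let $d=|p-q|$. For $s=(y,y')$ with $p(y)>q(y)$ and $p(y')<q(y')$, put

$$\tilde\mu_s=\frac{p(y)}{d(y)}\delta_y+\frac{p(y')}{d(y')}\delta_{y'},\qquad \tilde\nu_s=\frac{q(y)}{d(y)}\delta_y+\frac{q(y')}{d(y')}\delta_{y'}.$$

Their difference is $\delta_y-\delta_{y'}$, so they have the same mass $c_s$. Set $\mu_s=\tilde\mu_s/c_s$, $\nu_s=\tilde\nu_s/c_s$ and

$$\pi(\mathrm ds)=c_s\,\frac{(\mu-\nu)_+(\mathrm dy)\,(\nu-\mu)_+(\mathrm dy')}{\mathsf{TV}(\mu,\nu)}.$$

The marginals of $\pi(\mathrm ds)/c_s$ are $(\mu-\nu)_+$ and $(\nu-\mu)_+$. By homogeneity of $F$,

$$\int D_f(\mu_s\|\nu_s)\,\pi(\mathrm ds)=\int_{p>q}F(p,q)+\int_{p<q}F(p,q)=D_f(\mu\|\nu).$$

In the same way, $\int\mu_s\,\mathrm d\pi$ and $\int\nu_s\,\mathrm d\pi$ are the restrictions of $\mu$ and $\nu$ to $\{p\ne q\}$. Thus $(\mu,\nu)$ is a mixture of the pairs $(\mu_s,\nu_s)$ and a pair of identical distributions. Applying $\mathsf K$ and using joint convexity proves the inequality. ∎

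***Proof of Lemma 2.*** Necessity follows from (2). For sufficiency, Lemma 1 lets us assume that

$$\mu=a\delta_y+(1-a)\delta_{y'},\qquad\nu=b\delta_y+(1-b)\delta_{y'},\qquad a>b. \tag{8}$$

With $u=1-b/a$, we have $\mathsf M_\psi(\mu\|\nu)=a\psi(u)$.

Let $p,q$ be densities of $\mathsf K(y),\mathsf K(y')$, and let $F$ correspond to $\mathsf M_\varphi$. The integrand of $\mathsf M_\varphi(\mu\mathsf K\|\nu\mathsf K)$ vanishes where $p\le q$. Where $p>q$, we remove the common mass $(1-a)q$ by (1):

$$F\big(ap+(1-a)q,\ bp+(1-b)q\big)\le F\big(ap,\ bp+(a-b)q\big)=ap\,\varphi\big(u(1-q/p)\big).$$

Integration gives $\mathsf M_\varphi(\mu\mathsf K\|\nu\mathsf K)\le a\,\mathbb E\varphi(uV_{yy'})\le a\psi(u)$.

To obtain (3), take $\psi=c\varphi$ and minimize over $c$. Values of $u$ with $\varphi(u)=0$ impose no constraint, because $\varphi$ is nondecreasing. ∎

***Proof of Theorem 1.*** Exchanging the arguments of a divergence changes neither $\eta_f$ nor $\Delta_f$. So (c) implies (b) by (3). Clearly (b) implies (a). We assume (a) and prove (c).

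*Step 1: the relation is linear.* Let $\mathsf K$ be a $2\times2$ kernel with $0<\Delta_f(\mathsf K)<\infty$. For $s\in(0,1]$, let $\mathsf K_s$ apply $\mathsf K$ with probability $s$ and otherwise output an erasure symbol. Then $\eta_f(\mathsf K_s)=s\eta_f(\mathsf K)$ and $\Delta_f(\mathsf K_s)=s\Delta_f(\mathsf K)$.

Any two such kernels can be erased until their diameters agree. By (a), their coefficients then agree as well. Hence $\eta_f/\Delta_f$ has the same value $c$ on all these kernels.

Let $N=D_f(\delta_0\|\delta_1)=F(1,0)+F(0,1)$. Since $f$ is not affine, $N\in(0,\infty]$. The binary symmetric channel with crossover probability $\zeta\in(0,1/2)$ has finite diameter $D_f(\mathrm{Ber}(\zeta)\|\mathrm{Ber}(1-\zeta))$, which tends to $N$ as $\zeta\downarrow0$. For small $\zeta$ its coefficient is positive, as the inputs $\mathrm{Ber}(\zeta),\mathrm{Ber}(1-\zeta)$ show. Thus $c>0$.

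Now $\eta_f\le1$ gives $N\le1/c<\infty$, and the identity kernel gives $cN=1$. Rescale $f$ so that $N=1$. By data processing, every diameter is at most $1$. If $\Delta_f(\mathsf K)=0$, joint convexity gives $\eta_f(\mathsf K)=0$. Therefore

$$D_f(\mu\mathsf K\|\nu\mathsf K)\le\Delta_f(\mathsf K)\,D_f(\mu\|\nu)\quad\text{for all $2\times2$ kernels.} \tag{9}$$

*Step 2: the divergence is one-sided.* Since $N<\infty$, the functions $\varphi_1(u)=F(1,1-u)$ and $\varphi_2(u)=F(1-u,1)$ are profiles. Splitting the integral according to which density is larger gives

$$D_f(\mu\|\nu)=\mathsf M_{\varphi_1}(\mu\|\nu)+\mathsf M_{\varphi_2}(\nu\|\mu).$$

Put $\psi_i(u)=\varphi_i(u)-\varphi_i'(0)u$ and $\tau=\varphi_1'(0)+\varphi_2'(0)\ge0$. Each $\psi_i$ is a profile with $\psi_i(u)=o(u)$, and

$$D_f(\mu\|\nu)=\tau\,\mathsf{TV}(\mu,\nu)+\mathsf M_{\psi_1}(\mu\|\nu)+\mathsf M_{\psi_2}(\nu\|\mu).$$

With $\alpha_i=\psi_i(1)$, we have $\tau+\alpha_1+\alpha_2=1$. Consequently,

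$$\begin{aligned}A_1(u)&:=D_f(\delta_0\|\mathrm{Ber}(u))=(1-\alpha_1)u+\psi_1(u),\\ A_2(u)&:=D_f(\mathrm{Ber}(u)\|\delta_0)=(1-\alpha_2)u+\psi_2(u).\end{aligned}$$

Apply (9) to the kernel with rows $\mathsf K(0)=\delta_0$, $\mathsf K(1)=\mathrm{Ber}(v)$ and the inputs $\delta_0,\mathrm{Ber}(u)$. This gives

$$A_1(uv)\le A_1(u)\max\{A_1(v),A_2(v)\}.$$

Suppose that $\alpha_1,\alpha_2>0$. Then $1-\alpha_1\ge\alpha_2>0$. Dividing by $(1-\alpha_1)u$ and letting $u\downarrow0$ yields $v\le\max\{A_1(v),A_2(v)\}$. Dividing by $v$ and letting $v\downarrow0$ yields $1\le1-\min\{\alpha_1,\alpha_2\}$, a contradiction.

So one of the $\psi_i$ vanishes identically. After possibly exchanging the arguments, $D_f=\mathsf M_\varphi$ for a profile with $\varphi(1)=1$.

*Step 3: the profile is submultiplicative.* For $v\in[0,1]$, let $\mathsf S_v$ be the kernel with rows $(p,q)$ and $(q,p)$, where $p=1/(2-v)$ and $q=(1-v)p$. For either ordering of its two inputs and every profile $\varphi$,

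$$\mathbb E\varphi(uV_{yy'})=p\,\varphi(uv). \tag{10}$$

In particular, its diameter is $p\varphi(v)$. By (2) and (9), $p\varphi(uv)\le p\varphi(v)\varphi(u)$. ∎

***Proof of Corollary 2.*** For Gaussians with covariance $s^2\mathrm I$ and means at distance $rs$, the divergence $\mathsf M_\varphi$ equals $\mathbb E\varphi(V)$ with $V\sim\mathcal V(r)$. This is nondecreasing in $r$, because rescaling and adding independent noise turns such a pair into one with any smaller $r$. Projection can only decrease the divergence.

Condition on the batches, and suppose that the changed entry lies in $\mathsf B_t$. Let $\mu_j,\mu_j'$ be the conditional laws of $W_j$. Round $j$ adds noise of standard deviation $s_j=\lambda_j\sigma_j/\sqrt m$. Its gradient step is nonexpansive [10, Proposition 18], so any two of its Gaussian means are at distance at most $2\rho$.

Define profiles $\psi_T=\varphi$ and $\psi_{j-1}(u)=\mathbb E\psi_j(uV_j)$. The first paragraph, applied to the profile $v\mapsto\psi_j(uv)$, verifies the hypothesis of Lemma 2 for round $j$. Hence

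$$\mathsf M_{\psi_j}(\mu_j\|\mu_j')\le\mathsf M_{\psi_{j-1}}(\mu_{j-1}\|\mu_{j-1}'),\qquad j>t.$$

In round $t$ the two input laws agree. For each input, the two Gaussian means differ by at most $2L\lambda_t/m$. Joint convexity gives

$$\mathsf M_{\psi_t}(\mu_t\|\mu_t')\le\mathbb E\psi_t(U_t)=\mathbb E\varphi(U_tV_{t+1}\cdots V_T).$$

The index $t$ is uniform, so averaging over the batches and using joint convexity again proves (5). ∎

***Proof of Theorem 2.*** The hypotheses imply $\omega>0$ on $(0,1]$. Fix $y\neq y'$, and let $p,q$ be densities of the corresponding rows. Put $g=\max\{p,q\}$ and $v=|p-q|/g$, ignoring points where $g=0$. Then

$$\int g\,\omega(uv)=\mathbb E\omega(uV_{yy'})+\mathbb E\omega(uV_{y'y}). \tag{11}$$

*Upper bound in (i).* By Lemma 1, it suffices to treat the inputs (8) with $D:=D_f(\mu\|\nu)<\infty$. Put $h=a-b$. By (1),

$$D=F(a,b)+F(1-a,1-b)\ge F(1+h,1)+F(1-h,1)\ge\omega(h).$$

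Let $I=F(ap+(1-a)q,\ bp+(1-b)q)$. We claim that, pointwise,

$$I\le C^2D\,\frac{g\,\omega(hv)}{\omega(h)}. \tag{12}$$

Suppose first that $v\ge1/4$. Removing the common mass $\min\{p,q\}$ gives

$$I\le|p-q|\max\{F(a,b),F(1-a,1-b)\}\le gD.$$

Since $\omega(h)\le C^2\omega(h/4)\le C^2\omega(hv)$, (12) follows.

Suppose next that $v<1/4$. Then $B=bp+(1-b)q$ lies in $[3g/4,g]$, and $I=Bf(1+x)$ with $|x|=h|p-q|/B\le2hv$. Hence $I\le g\,\omega(4hv)\le C^2g\,\omega(hv)$. Now (12) follows from $D\ge\omega(h)$.

Integrating (12) and using (11) and (3) gives $D_f(\mu\mathsf K\|\nu\mathsf K)\le2C^2\eta_{\mathsf M_\omega}(\mathsf K)D$.

*Lower bound in (i).* Let $\nu$ be uniform on $\{y,y'\}$. For $u\in(0,1]$, let $\mu_\pm$ put mass $1/2\pm u/4$ on $y$ and the rest on $y'$. Then $D_f(\mu_\pm\|\nu)=\omega(u)/2$. With $B=(p+q)/2\le g$,

$$\begin{aligned}\eta_f(\mathsf K)\,\omega(u)&\ge\sum_\pm D_f(\mu_\pm\mathsf K\|\nu\mathsf K)=\int B\,\omega\Big(\frac{u|p-q|}{2B}\Big)\\&\ge\int g\,\omega(uv/2)\ge C^{-1}\int g\,\omega(uv).\end{aligned}$$

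The second inequality holds because $\omega(x)/x$ is nondecreasing. Equations (11) and (3) complete the proof of (i).

*Part (ii).* Where $p>q$, convexity and (1) give

$$2p\,\omega(v)\le F(2p-q,p)+F(q,p)\le F(p,q)+F(q,p).$$

Hence $\mathbb E\omega(V_{yy'})\le\Delta_f(\mathsf K)$. If the condition with $A'$ holds, then (i) and (3) give $\eta_f\le2C^2A'\Delta_f$.

Conversely, assume that $\eta_f\le A\Delta_f$. Take a number $v\le1/4$ and the kernel $\mathsf S_v$ of (10), with entries $p,q$. Its diameter is

$$qf\Big(1+\frac v{1-v}\Big)+pf(1-v)\le p\,\omega(4v)\le C^2p\,\omega(v).$$

By (i), (3) and (10), $\eta_f(\mathsf S_v)\ge C^{-1}p\,\omega(uv)/\omega(u)$ for $u>0$. Therefore $\omega(uv)\le AC^3\omega(u)\omega(v)$. For $v>1/4$, monotonicity gives $\omega(uv)\le\omega(u)\omega(v)/\omega(1/4)$. ∎

***Proof of Theorem 3.*** We construct a measurement whose outputs form a thin ellipse. The first-order condition for a maximum will then fail at antipodal points.

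*Step 1: three tangent lines.* Let $\Omega$ be the set of $t>0$ such that $f$ is differentiable at both $t$ and $1/t$. Its complement is countable. If $f'$ took at most two values on $\Omega$, then $f$ would be an affine function plus $\kappa(t-\gamma)_+$, with $\kappa,\gamma>0$. Then $D_f(\mu\|\nu)$ would equal $\kappa\mathsf E_{\log\gamma}(\mu\|\nu)$ if $\gamma\ge1$, and $\kappa\gamma\mathsf E_{-\log\gamma}(\nu\|\mu)$ if $\gamma<1$. Both cases are excluded.

So there are $t_1<t_2<t_3$ in $\Omega$ whose tangent lines $l_1,l_2,l_3$ have distinct slopes. Their slope–intercept pairs

$$\big(f'(t_j),\ f(t_j)-t_jf'(t_j)\big),\qquad j=1,2,3, \tag{13}$$

are not collinear. Otherwise $l_2$ would be a strict convex combination of $l_1$ and $l_3$. Since $l_1,l_3\le f$ and $l_2(t_2)=f(t_2)$, both $l_1$ and $l_3$ would support $f$ at $t_2$, contradicting differentiability there.

*Step 2: the measurement.* Define distributions

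$$P\propto(t_1,t_2,t_3,1,1,1),\qquad Q\propto(1,1,1,t_1,t_2,t_3),$$

and set $c=(P+Q)/2$ and $e=(P-Q)/2$. The function $G(R,S)=\sum_iF(R_i,S_i)$ is convex on $(0,\infty)^{12}$ and differentiable at $(P,Q)$ and $(Q,P)$. By symmetry, $G(P,Q)=G(Q,P)$. This value is positive, since otherwise $f\ge0$ would force $f(t_j)=f'(t_j)=0$ for all $j$.

Let $(g,g')$ be the gradient of $G$ at either of these two points. The pairs (13) occur among the pairs $(g_i,g_i')$. Hence $g$, $g'$ and the all-ones vector are linearly independent. Convexity and $G(c,c)=0$ give $|(g-g')\cdot e|\ge G(P,Q)>0$. It follows that the linear form

$$w\mapsto(g\cdot e)(g'\cdot w)-(g'\cdot e)(g\cdot w) \tag{14}$$

does not vanish identically on $\{w:\sum_iw_i=0\}$. Choose $w$ in this subspace so that (14) is nonzero for both gradients.

Let $X,Z$ be the Pauli matrices. Since $c_i>|e_i|$, the matrices $c_i\mathrm I+e_iZ+sw_iX$ are positive definite for small $s>0$. They sum to $\mathrm I$, so they define a measurement $\mathcal N_s$. It maps the state with Bloch vector $(x,y,z)$ to $c+ze+sxw$. Orthogonal pure states have opposite Bloch vectors.

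*Step 3: antipodal points are not optimal.* Suppose that (7) fails for $\mathcal N_s$ along a sequence $s\downarrow0$. Then the maximum of $G$ over all pairs of outputs is attained at a pair

$$R_s=c+z_se+sx_sw,\qquad S_s=2c-R_s,\qquad z_s^2+x_s^2\le1.$$

Pass to a subsequence with $z_s\to z$. Since $P$ and $Q$ are outputs, continuity and convexity give

$$G(P,Q)\le G(c+ze,c-ze)\le|z|\,G(P,Q).$$

Thus $|z|=1$, and $(R_s,S_s)$ tends to $(P,Q)$ or $(Q,P)$.

Let $(g_s,g_s')$ be a subgradient of $G$ at $(R_s,S_s)$. Subgradients are locally bounded, and their limits are subgradients. Hence $(g_s,g_s')$ tends to the gradient $(g,g')$ at the limit point.

For any output $R$, maximality and the subgradient inequality give

$$0\ge G(R,S_s)-G(R_s,S_s)\ge g_s\cdot(R-R_s).$$

So $(z_s,x_s)$ maximizes, over the unit disc, the linear form with coefficients $(g_s\cdot e,\ s\,g_s\cdot w)$. Likewise, $-(z_s,x_s)$ maximizes the form with coefficients $(g_s'\cdot e,\ s\,g_s'\cdot w)$.

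A nonzero linear form on the disc is maximized only in the direction of its coefficient vector. The two coefficient vectors are therefore linearly dependent, which means that

$$(g_s\cdot e)(g_s'\cdot w)-(g_s'\cdot e)(g_s\cdot w)=0.$$

Letting $s\downarrow0$ contradicts the choice of $w$. So (7) holds for all sufficiently small $s>0$.

*Step 4: quantum extensions.* Let $\mathbb D$ be a quantum extension of some $D_f$ that satisfies (6). The identity channel forces $D_f(\delta_0\|\delta_1)=1$. Every pair of states is the image of an orthogonal pair under some channel, so $\mathbb D\le1$. For every measurement $\mathcal N$, it follows that

$$\eta_{\mathbb D}(\mathcal N)\ge\sup_{\rho,\sigma}D_f(\mathcal N(\rho)\|\mathcal N(\sigma)).$$

Together with (6), this rules out (7). Hence $D_f$ is a multiple of $\mathsf E_\varepsilon$ up to the order of the arguments, and the normalization makes the multiple equal to $1$. The converse is [7, Theorem II.2]. ∎
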